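# Testing Planar Histograms Is Almost as Hard as Learning Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a density on the unit square is constant on each of $k$ unknown convex polygons. Testing whether it is uniform is shown to require $\Omega(k/(\varepsilon^2\sqrt{\log k}))$ samples, while $O(k/\varepsilon^2)$ samples suffice to learn it. The square-root saving known for axis-parallel rectangles therefore does not extend to polygons. For cells of aspect ratio at most $A\le k/\log k$, the sample complexity is $\Theta(\sqrt{kA}/\varepsilon^2)$.

## 1 Introduction

Checking a hypothesis about a distribution can be much cheaper than estimating the distribution. On $k$ points, learning to total variation distance $\varepsilon$ takes $\Theta(k/\varepsilon^2)$ samples, but testing uniformity takes only $\Theta(\sqrt k/\varepsilon^2)$. This saving persists for densities that are constant on $k$ unknown intervals. Up to logarithmic factors, it also persists for $k$ unknown axis-parallel boxes in any fixed dimension.

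Many piecewise models, such as triangulations and decision trees with oblique splits, have cells that are not aligned with the axes. This paper asks whether testing remains polynomially cheaper than learning for such cells. The answer is negative already in the plane.

**Theorem 1.1.** *There are constants $c,C>0$ such that the following holds for $k\ge24$ and $0<\varepsilon\le1/384$. Testing uniformity of a density on the unit square that is constant on each of $k$ unknown convex polygons requires at least*
$$\frac{c\,k}{\varepsilon^2\sqrt{\log k}}$$
*samples. Such a density can be learned, and hence tested, with $Ck/\varepsilon^2$ samples.*

The lower bound holds even if the cells are triangles, or if they arise by cutting the square along chords that do not cross. Both bounds also apply to testing identity to a given density and to testing closeness of two unknown histograms.

The difficulty comes from long, thin cells. The next theorem describes how the sample complexity moves from $\sqrt k$ to nearly $k$ as thinner cells are allowed.

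**Theorem 1.2.** *Let $k\ge24$, $24\le A\le\infty$ and $0<\varepsilon\le1/384$. If all cells have aspect ratio at most $A$, the sample complexity $n(k,A,\varepsilon)$ of uniformity testing satisfies*
$$\frac c{\varepsilon^2}\min\Big\{\sqrt{kA},\frac k{\sqrt{\log k}}\Big\}\ \le\ n(k,A,\varepsilon)\ \le\ \frac C{\varepsilon^2}\min\big\{\sqrt{kA},\,k\big\}.$$

The two sides agree up to a constant for $A\le k/\log k$. For larger $A$, a factor of at most $\sqrt{\log k}$ is left open.

The lower bound starts from a family of about $k^2$ mutually orthogonal functions, each supported on a strip of area about $1/k$. A histogram with $k$ cells can contain about $k$ of these strips if they do not cross, that is, if their indices form an increasing sequence in a grid. The main step is to construct a random increasing sequence that rarely has many points in common with any fixed one.

### 1.1 Related Work

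The bound $\Theta(\sqrt k/\varepsilon^2)$ on a finite domain goes back to Paninski (2008); see also Diakonikolas, Gouleakis, Peebles and Price (2019). Diakonikolas, Kane and Nikishkin (2015) obtained the same bound for univariate histograms with unknown breakpoints.

The closest earlier result is due to Diakonikolas, Kane and Peebles (2019). For histograms on $k$ unknown axis-parallel boxes in fixed dimension, they showed that identity testing has sample complexity $\sqrt k/\varepsilon^2$ up to polylogarithmic factors. For $k$ triangles, this gives a lower bound of roughly $\sqrt k/\varepsilon^2$, while the usual parameter count gives the upper bound $O(k\log k/\varepsilon^2)$. We know of no better bounds, and Theorem 1.1 improves both.

Diakonikolas, Kane and Liu (2024) tested closeness of arbitrary distributions with respect to unions of $k$ boxes, and found the exponent $6/7$. Bun, Desai and Ferreira Pinto Jr (2026) studied testing against general classes of distinguishers and derived identity testers from testable learning. For labelled data, testers that need fewer examples than learners were developed by Kearns and Ron (2000) and Balcan et al. (2012).

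Several ingredients of the lower bound are established tools. These include the second moment method (Ingster and Suslina, 2003) and Paninski's perturbations with random signs. Arias-Castro et al. (2008) proved detection lower bounds from the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Section 3.3 takes from Häggström and Mossel the idea of adding independent slopes that are constant on blocks of geometrically growing length. It uses larger, Gaussian slopes and restores monotonicity by discarding points. The variance estimate there is a form of local nondeterminism (Berman, 1973).

The tester in Section 4 follows the multiple-grid approach of Diakonikolas, Kane and Nikishkin (2015). Section 5 is a compression argument in the sense of Littlestone and Warmuth (1986). That $O(k)$ lines suffice to separate $k$ disjoint convex sets in the plane is known from Edelsbrunner, Robison and Shen (1990).

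## 2 Definitions

Logarithms are to base two, and $[m]:=\{1,\dots,m\}$. For a planar region, $|\cdot|$ denotes its area, and for a finite set, its cardinality. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1 Histograms

Let $Q:=[0,1)^2$. A *subdivision* is a finite set of convex polygons, called *cells*, that have non-empty, disjoint interiors and whose union is the closure of $Q$. The *aspect ratio* of a cell $P$ is $\operatorname{diam}(P)^2/|P|$.

A point $z\in Q$ is assigned to the cell that contains $z+(t,t^2)$ for all small $t>0$. The points assigned to a cell form an intersection of open or closed half-planes. Hence, a subdivision partitions $Q$ into convex sets.

The class $\mathcal H(k,A)$ consists of the probability densities on $Q$ that are constant on each cell of some subdivision with at most $k$ cells, all of aspect ratio at most $A$. The larger class $\mathcal F(k)$ consists of the densities that are affine on each cell of some subdivision with at most $k$ cells.

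### 2.2 Testing and Learning

The total variation distance is $d_{TV}(p,q):=\frac12\int|p-q|$, and the uniform density is denoted by $1$.

A *uniformity test* for a class receives independent samples from a member $p$ of the class, without being told the subdivision. With probability at least $2/3$, it must accept if $p=1$ and reject if $d_{TV}(p,1)\ge\varepsilon$. The least number of samples for which $\mathcal H(k,A)$ has such a test is $n(k,A,\varepsilon)$.

In *identity testing*, $1$ is replaced by a given density. In *closeness testing*, it is replaced by a second unknown member of the class, from which samples are also available. Both problems are at least as hard as uniformity testing. All three are solved by estimating the unknown densities to distance $\varepsilon/5$ with probability $5/6$ each.

## 3 The Lower Bound

### 3.1 Orthogonal Strips

Fix a function $\psi:\mathbb R\to[-1,1]$ that vanishes outside $[0,1)$ and satisfies $\int\psi=0$ and $\int|\psi|\ge\frac12$. For histograms, $\psi$ will be the *step profile*, which equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$.

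For an integer $M$ and $(a,b)\in\{0,\dots,M-1\}^2$, define
$$\varphi_{a,b}(x,y):=\psi\big(Mx-(1-y)a-yb\big),\qquad (x,y)\in Q.$$
This function has integral zero. It is supported on the *strip* joining $[\frac aM,\frac{a+1}M]$ on the lower side of $Q$ to $[\frac bM,\frac{b+1}M]$ on the upper side.

**Lemma 3.1.** *The $M^2$ functions $\varphi_{a,b}$ are pairwise orthogonal in $L^2(Q)$. Moreover, $\|\varphi_{a,b}\|_2^2\le1/M$ and $\|\varphi_{a,b}\|_1\ge1/(2M)$.*

*Proof.* The norm bounds follow by integrating over $x$. Let $R(s):=\int\psi(t)\psi(t+s)\,dt$. This function is even, vanishes for $|s|\ge1$, and has integral $(\int\psi)^2=0$. Its integral over every interval with integer endpoints is therefore zero.

With $u:=a-a'$ and $v:=b-b'$, integration over $x$ gives
$$\langle\varphi_{a,b},\varphi_{a',b'}\rangle=\frac1M\int_0^1R\big((1-y)u+yv\big)\,dy.$$
If $u\ne v$, the integral is $(v-u)^{-1}\int_u^vR=0$. If $u=v\ne0$, it is $R(u)=0$. ∎

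A set $\Gamma\subseteq\{0,\dots,M-1\}^2$ is a *chain* if it can be listed so that both coordinates strictly increase. The strips of a chain have disjoint interiors. The following lemma, whose proof is postponed to Section 3.3, provides a large chain whose position is hard to guess.

**Lemma 3.2.** *Let $L\ge1$ be an integer, $m:=2^{L-1}$ and $M:=6m$. There is a random chain $\Gamma$ that always satisfies $m/16\le|\Gamma|\le m$, and such that*
$$\mathbb E\,(1+\beta)^{|\Gamma\cap\Gamma'|}\le1+3\beta$$
*for every fixed chain $\Gamma'$ and every $0\le\beta\le1/(112L)$.*

### 3.2 Hard Densities

Let $m$, $L$ and $M$ be as in Lemma 3.2, and let $w\ge1$ be an integer. Divide $Q$ into $w^2$ equal square *tiles*. For a tile $\nu$, let $\varphi_{\nu,z}$ be $\varphi_z$ composed with the map that translates and scales $\nu$ onto $Q$, extended by zero outside $\nu$.

Independently for each tile, draw a chain $\Gamma_\nu$ from Lemma 3.2. Also draw independent uniform signs $\xi_{\nu,z}$. With $\delta:=384\varepsilon\le1$, set
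$$f:=\sum_\nu\sum_{z\in\Gamma_\nu}\xi_{\nu,z}\,\varphi_{\nu,z},\qquad p:=1+\delta f.\tag{1}$$

**Lemma 3.3.** *Every realisation of $p$ is a density with $d_{TV}(p,1)\ge\varepsilon$. Suppose that a test with $n$ samples accepts the uniform density and rejects every realisation of $p$, each with probability at least $2/3$. Then*
$$n\ge\frac1{2\delta^2}\min\Big\{mw,\ \frac{mw^2}{\sqrt L}\Big\}.$$

*Proof.* The summands in (1) have integral zero and are non-zero on disjoint sets. Hence $|f|\le1$, and $p$ is a density. By Lemma 3.1,
$$\int|f|\ge\frac m{16}\cdot\frac1{2M}=\frac1{192},$$
so $d_{TV}(p,1)\ge\delta/384=\varepsilon$.

Let $\mathbb P_0$ be the law of $n$ uniform samples. Let $\mathbb P_1$ be the law obtained by first drawing $p$ and then drawing $n$ samples from it. If $f'$ is an independent copy of $f$, Fubini's theorem gives
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\big(1+\delta^2\langle f,f'\rangle\big)^n\le\mathbb E\exp\big(n\delta^2\langle f,f'\rangle\big).\tag{2}$$
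By orthogonality,
$$\langle f,f'\rangle=\sum_\nu\sum_{z\in\Gamma_\nu\cap\Gamma'_\nu}\xi_{\nu,z}\,\xi'_{\nu,z}\,\|\varphi_{\nu,z}\|_2^2,\qquad\|\varphi_{\nu,z}\|_2^2\le\frac1{6mw^2}.$$
Put $\lambda:=n\delta^2/(6mw^2)$. Averaging over the signs, and using the independence of the tiles, bounds (2) by
$$\prod_\nu\mathbb E\,(\cosh\lambda)^{|\Gamma_\nu\cap\Gamma'_\nu|}.$$

Assume that $n$ is below the claimed bound. Then $\lambda^2\le1/(144\max\{w^2,L\})$, and in particular $\cosh\lambda\le1+\lambda^2$. Apply Lemma 3.2 with $\beta=\lambda^2$, conditionally on $\Gamma'_\nu$. This yields
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le(1+3\lambda^2)^{w^2}\le e^{1/48}.$$
It follows that $d_{TV}(\mathbb P_0,\mathbb P_1)\le\frac12\sqrt{e^{1/48}-1}<\frac13$. The assumed test would imply $d_{TV}(\mathbb P_0,\mathbb P_1)\ge\frac13$, a contradiction. ∎

*Proof of the lower bounds in Theorems 1.1 and 1.2.* Use the step profile. Within a tile, $p$ is constant on both halves of each strip and on each of the at most $m+1$ regions between or beside the strips. These are at most $4m$ trapezoids or triangles.

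Rescale the tile to unit size. A half-strip has area $1/(2M)$. The horizontal sides of every other region have lengths that are multiples of $1/M$, so its area is zero or at least $1/(2M)$. All diameters are at most $\sqrt2$. Therefore, all aspect ratios are at most $4M=24m$, and
$$p\in\mathcal H(4mw^2,\,24m).$$

Let $m$ be the largest power of two with $24m\le\min\{A,k\}$, and let $w:=\lfloor\sqrt{k/(4m)}\rfloor$. Then $p\in\mathcal H(k,A)$, and
$$mw^2\ge\frac k{16},\qquad mw\ge\sqrt{\frac{k\min\{A,k\}}{768}},\qquad L\le\log k.$$
Lemma 3.3 gives the lower bound of Theorem 1.2.

For Theorem 1.1, it is enough to take $w=1$ and the largest power of two $m\le k/8$. The subdivision is then formed by non-crossing chords. Cutting the trapezoids along diagonals turns it into at most $k$ triangles. ∎

### 3.3 Proof of Lemma 3.2

The chain is extracted from the graph of a Gaussian process in Section 3.3.1. Section 3.3.2 estimates how much randomness remains in one increment of this process when the longer increments are known. Section 3.3.3 sums the resulting probabilities.

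#### 3.3.1 Construction of the chain

For $0\le j\le L-1$, partition $[m]$ into consecutive intervals of $2^j$ integers. These are the *blocks* of *level* $j$. Every interval of at least $2^{j+1}-1$ integers in $[m]$ contains a block of level $j$.

Let $Z=(Z_I)$ be a vector of independent standard Gaussians indexed by all blocks. Define
$$s(t):=\frac1{\sqrt L}\sum_{I\ni t}Z_I,\qquad h(t):=\sum_{\tau=1}^t\big(3+s(\tau)\big),\qquad h(0):=0.$$
Let $W$ be uniform on $\{0,\dots,m-1\}$ and independent of $Z$, and put
$$\Lambda:=\big\{(t,\lfloor h(t)\rfloor+W):t\in[m]\big\}.$$

Call $t\in[m]$ a *record* if $\lfloor h(t)\rfloor>\lfloor h(\tau)\rfloor$ for all $0\le\tau<t$. Let $\Gamma$ be the set of points of $\Lambda$ whose first coordinate is a record. Both coordinates strictly increase along $\Gamma$.

Each $s(t)$ is a standard Gaussian. By Markov's inequality, the event
$$\mathcal G:=\Big\{\sum_{t=1}^ms(t)^2\le4m\Big\}$$
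has probability at least $3/4$. On $\mathcal G$, the Cauchy–Schwarz inequality gives $\sum_t|s(t)|\le2m$. Hence $h(m)\ge m$, and $h(t)\le5m$ for all $t$. Since $\lfloor h\rfloor$ is positive at records, $\Gamma$ is a chain in $\{0,\dots,6m-1\}^2$.

On $\mathcal G$, the running maximum of $\lfloor h\rfloor$ rises from $0$ to at least $m$. It rises only at records, and by at most $4+|s(t)|$ at the record $t$. Another application of Cauchy–Schwarz gives
$$m\le4|\Gamma|+2\sqrt{m|\Gamma|},$$
which forces $|\Gamma|\ge m/16$.

The random chain of Lemma 3.2 is $\Gamma$ conditioned on $\mathcal G$. Until the last step of the proof, probabilities refer to the unconditioned model.

#### 3.3.2 Conditional variances

Fix $t_0<\dots<t_D$ in $[m]$. For $i\in[D]$, the *gap* $G_i:=\{t_{i-1}+1,\dots,t_i\}$ has length $g_i$. Let $Y_i:=\sum_{t\in G_i}s(t)$.

Order the gaps by decreasing length, breaking ties from left to right. Gaps that come before $G_i$ in this order are *senior* to $G_i$. The nearest senior gap on the left of $G_i$ and the nearest one on its right, where they exist, are the *guards* of $G_i$.

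Arrange the gaps in their Cartesian tree (Vuillemin, 1980). Its root is the most senior gap, and its two subtrees are formed recursively from the gaps to the left and to the right of the root. Let $g_i^+$ be the length of the parent of $G_i$, with $g_i^+:=m$ for the root.

A guard of $G_i$ is senior to all gaps between itself and $G_i$, so it is an ancestor of $G_i$. Consequently, $g_i\le g_i^+$, and every guard of $G_i$ has length at least $g_i^+$.

**Lemma 3.4.** *Let $\sigma_i^2$ be the conditional variance of $Y_i$ given all $Y_l$ for which $G_l$ is senior to $G_i$. Then*
$$\sigma_i\ge\frac{g_i\sqrt{1+\log(g_i^+/g_i)}}{7\sqrt L}.$$

*Proof.* Write $Y_l=\langle y_l,Z\rangle$, where $y_l(I):=|I\cap G_l|/\sqrt L$. Then $\sigma_i$ is the distance from $y_i$ to the span $S$ of the senior vectors $y_l$. For any family of pairwise orthogonal non-zero vectors $v\perp S$, Bessel's inequality gives
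$$\sigma_i^2\ge\sum_v\frac{\langle y_i,v\rangle^2}{\|v\|^2}.\tag{3}$$
We choose vectors supported on different levels, so they are automatically orthogonal to each other. Let $e_I$ be the unit vector of the block $I$.

First, $G_i$ contains a block $I$ with $g_i/4\le|I|\le g_i$. The vector $e_I$ is orthogonal to $S$ and contributes at least $g_i^2/(16L)$ to (3).

Next, consider a level $j$ with $g_i<2^j\le g_i^+/2$. At most two blocks of this level meet $G_i$. Their union $B$ extends by fewer than $2^j$ integers beyond either end of $G_i$. Each guard $G$ has length at least $2^{j+1}$, so it contains a block $I_G$ of level $j$, and $B$ does not reach past it. In particular, the guards are the only senior gaps that $B$ can meet. Define
$$v_j:=\sum_{\substack{I\subseteq B\\ I\text{ of level }j}}e_I\ -\sum_{G\text{ guard of }G_i}\frac{|B\cap G|}{2^j}\,e_{I_G}.$$

If $G_l$ is a guard, then $\sqrt L\,\langle y_l,v_j\rangle=|B\cap G_l|-|B\cap G_l|=0$. Every other senior gap is disjoint from all blocks that occur in $v_j$. Thus $v_j\perp S$.

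Furthermore, $\langle y_i,v_j\rangle=g_i/\sqrt L$. The vector $v_j$ has at most four non-zero entries, each of absolute value at most one. It therefore contributes at least $g_i^2/(4L)$ to (3).

With $x:=\log(g_i^+/g_i)$, there are at least $\max\{0,x-2\}$ such levels. Hence
$$\sigma_i^2\ge\frac{g_i^2}{16L}\big(1+4\max\{0,x-2\}\big)\ge\frac{g_i^2(1+x)}{48L}.\qquad∎$$

#### 3.3.3 Summation over trees

*Proof of Lemma 3.2.* Fix a chain $\Gamma'$. The binomial theorem gives
$$\mathbb E\,(1+\beta)^{|\Lambda\cap\Gamma'|}-1=\sum_{\emptyset\ne T\subseteq\Gamma'}\beta^{|T|}\,\mathbb P(T\subseteq\Lambda).\tag{4}$$
Since $\Gamma'$ is a chain, a subset $T=\{(t_0,b_0),\dots,(t_D,b_D)\}$ is determined by its first coordinates $t_0<\dots<t_D$. Only subsets with all $t_i\in[m]$ contribute.

Given $Z$, the event $(t_0,b_0)\in\Lambda$ prescribes the value of $W$, so it has probability at most $1/m$. Moreover, $T\subseteq\Lambda$ implies
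$$|Y_i+3g_i-(b_i-b_{i-1})|<1\qquad\text{for all }i\in[D],$$
and these conditions involve only $Z$.

Reveal the $Y_i$ in order of seniority. Conditionally on the previous ones, $Y_i$ is Gaussian with variance $\sigma_i^2$. It lies in a given interval of length two with probability at most $2/(\sqrt{2\pi}\sigma_i)\le1/\sigma_i$. By Lemma 3.4,
$$\mathbb P(T\subseteq\Lambda)\le\frac1m\prod_{i=1}^D\omega(g_i,g_i^+),\qquad\omega(g,g^+):=\frac{7\sqrt L}{g\sqrt{1+\log(g^+/g)}}.\tag{5}$$

Let $g^+\le m$. For each $l\in\{0,\dots,L-1\}$, the reciprocals of the integers in $(2^{-l-1}g^+,\,2^{-l}g^+]$ sum to at most one. These intervals cover $[g^+]$, so
$$\sum_{g=1}^{g^+}\omega(g,g^+)\le7\sqrt L\sum_{l=0}^{L-1}\frac1{\sqrt{1+l}}\le14L.\tag{6}$$

Now sum (5) over all $T$ with $D+1$ elements. There are at most $m$ choices of $t_0$, which cancels the factor $1/m$. There are at most $4^D$ binary trees with $D$ nodes, and the shape of the Cartesian tree determines which gap is the parent of which.

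For a fixed shape, sum over all lengths $g_1,\dots,g_D$ with $g_i\le g_i^+$, starting at the leaves and moving towards the root. By (6), each node contributes a factor of at most $14L$. In total,
$$\sum_{|T|=D+1}\mathbb P(T\subseteq\Lambda)\le(56L)^D.$$
For $\beta\le1/(112L)$, the right-hand side of (4) is therefore at most $\beta\sum_{D\ge0}2^{-D}=2\beta$.

Finally, $\Gamma\subseteq\Lambda$, the variable $(1+\beta)^{|\Lambda\cap\Gamma'|}-1$ is non-negative, and $\mathbb P(\mathcal G)\ge3/4$. Hence
$$\mathbb E\big[(1+\beta)^{|\Gamma\cap\Gamma'|}-1\,\big|\,\mathcal G\big]\le\tfrac43\cdot2\beta\le3\beta.\qquad∎$$

## 4 Testing with Bounded Aspect Ratio

This section matches the lower bound for $A\le k/\log k$. It uses the following result of Diakonikolas, Kane and Nikishkin (2015); see also Diakonikolas, Gouleakis, Peebles and Price (2019).

**Lemma 4.1.** *Let $0<\eta\le1$. With $O(\sqrt N/\eta^2)$ samples from a distribution $q$ on $[N]$, one can distinguish with probability $2/3$ between $q$ being uniform and $N\sum_j(q_j-1/N)^2\ge\eta^2$.*

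**Theorem 4.2.** *It holds that $n(k,A,\varepsilon)=O(\sqrt{kA}/\varepsilon^2)$.*

*Proof.* For $i\ge0$, put
$$r_i:=\big\lceil9\cdot2^i\sqrt{kA}\,\big\rceil,\qquad\eta_i:=\frac{2^{3i/4}\varepsilon}{28}.$$
For each of the finitely many $i$ with $\eta_i\le1$, divide $Q$ into an $r_i\times r_i$ grid. Apply Lemma 4.1 with $\eta=\eta_i$ to the induced distribution on the grid squares. A majority vote over $O(i+1)$ repetitions reduces the error probability to $2^{-i}/6$. Reject if any of these tests rejects.

The uniform density is accepted with probability at least $2/3$. The number of samples is
$$\sum_iO\Big(\frac{(i+1)r_i}{\eta_i^2}\Big)=O\Big(\frac{\sqrt{kA}}{\varepsilon^2}\Big)\sum_i(i+1)2^{-i/2}=O\Big(\frac{\sqrt{kA}}{\varepsilon^2}\Big).$$

Let $p\in\mathcal H(k,A)$ satisfy $d_{TV}(p,1)\ge\varepsilon$. It remains to find one grid on which the test rejects.

Consider only the cells on which $p<1$. Let $\mathcal P_0$ contain those of area at least $1/k$. For $i\ge1$, let $\mathcal P_i$ contain those with area in $[4^{-i}/k,\,4^{1-i}/k)$. For every $i\ge0$, the total area of $\mathcal P_i$ is at most $4^{1-i}$. Define
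$$\varepsilon_i:=\sum_{P\in\mathcal P_i}\int_P(1-p)\ \le\ 4^{1-i}.$$
Since $\sum_i\varepsilon_i=d_{TV}(p,1)\ge\varepsilon$ and $\sum_i2^{-i/4}<7$, there is an $i$ with $\varepsilon_i\ge2^{-i/4}\varepsilon/7$. This index satisfies $\eta_i\le2^i\varepsilon_i/4\le1$, so its grid is among those tested.

A cell $P\in\mathcal P_i$ is convex and has perimeter at most $\pi\operatorname{diam}(P)\le\pi\sqrt{A|P|}$. The points of $P$ within distance $\sqrt2/r_i$ of its boundary therefore have area at most
$$\frac{\sqrt2\,\pi\sqrt{A|P|}}{r_i}\le\frac{|P|}2.$$
Every other point of $P$ lies in a grid square contained in $P$.

Let $E$ be the union of the grid squares that are contained in a cell of $\mathcal P_i$. Since $p$ is constant on cells, $\int_E(1-p)\ge\varepsilon_i/2$. Let $q$ be the distribution induced on the $N=r_i^2$ squares. As $p$ is constant on each square of $E$, Cauchy–Schwarz gives
$$N\sum_j\Big(q_j-\frac1N\Big)^2\ge\int_E(1-p)^2\ge\frac{\varepsilon_i^2}{4|E|}\ge\frac{4^i\varepsilon_i^2}{16}\ge\eta_i^2.$$
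The test for this grid thus rejects with probability at least $5/6$. ∎

## 5 Learning with Linearly Many Samples

The remaining upper bounds in Theorems 1.1 and 1.2 follow from the next theorem. It concerns the number of samples only, and no claim is made about running time.

**Theorem 5.1.** *From $n$ samples of any $p\in\mathcal F(k)$, one can obtain an estimate $\hat p$ with $\mathbb E\,d_{TV}(\hat p,p)\le C\sqrt{k/n}$.*

Call a partition of a finite set $X\subset\mathbb R^2$ *convex* if the convex hulls of its parts are pairwise disjoint. A bound of $N^{O(k)}$ on the number of such partitions of $N$ points would lose a factor $\log k$ in Theorem 5.1. The following sharper count avoids this loss.

**Lemma 5.2.** *A set $X$ of $N\ge14k$ points in the plane has at most $(CN/k)^{14k}$ convex partitions with at most $k$ parts.*

*Proof.* Convex partitions remain convex under small perturbations of $X$. We may therefore assume that no three points are collinear and that all $x$-coordinates are distinct. Given a convex partition with at most $k$ parts, we select a set $K\subseteq X$ of at most $14k$ points such that the partition induced on $K$ determines the whole partition.

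The *spine* of a part is the segment from its leftmost to its rightmost point, and may be a single point. Spines are pairwise disjoint. Two parts are *neighbours* if some vertical line meets their spines consecutively.

Sweep a vertical line from left to right. The start of a spine creates at most two pairs of neighbours, and its end creates at most one. Hence there are at most $3k$ such pairs.

For two disjoint compact convex sets, the perpendicular bisector of a closest pair of points separates the sets and does not depend on the choice of the pair. Call it their *separator*. For the hulls of two parts, each point of a closest pair is a convex combination of at most two points of its part.

Let $K$ consist of the endpoints of all spines, together with these at most four points for every pair of neighbours. Then $|K|\le2k+12k$. The partition induced on $K$ has the same spines, and hence the same neighbours. It also gives the same separators for neighbours, because a closest pair has been retained.

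Let $z\in X\setminus K$. The vertical segment from $z$ to the spine of its part lies in the hull of that part, so it meets no other spine. The spine of this part is therefore the first one above $z$ or the first one below $z$. If only one of these exists, it identifies the part. If both exist, their parts are neighbours, and the separator decides between them. Thus the partition of $X$ can be recovered.

By Ajtai et al. (1982), there is an absolute constant $\kappa$ such that any $j$ points in general position support at most $\kappa^j$ crossing-free straight-line graphs. Joining the points of each part from left to right encodes a convex partition as such a graph. Hence $K$ has at most $\kappa^{|K|}$ convex partitions. The total count is at most
$$\sum_{j\le14k}\binom Nj\kappa^j\le\Big(\frac{e\kappa N}{14k}\Big)^{14k}.\qquad∎$$

*Proof of Theorem 5.1.* Let $V$ be the VC dimension of the family of sets $\{p>q\}$ with $p,q\in\mathcal F(k)$. The minimum distance estimate satisfies $\mathbb E\,d_{TV}(\hat p,p)\le C\sqrt{V/n}$ for all $p\in\mathcal F(k)$ (Yatracos, 1985; Devroye and Lugosi, 2001). It suffices to prove $V=O(k)$.

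Suppose that a set $X$ of $N\ge14k$ points is shattered. The subdivisions of $p$ and $q$ induce two convex partitions of $X$. By Lemma 5.2, there are at most $(CN/k)^{28k}$ such pairs.

For a fixed pair, the restriction of $p-q$ to $X$ lies in a vector space of dimension at most $6k$. The positivity sets of such a space have VC dimension at most $6k$. By Sauer's lemma, there are at most $(eN/(6k))^{6k}$ of them. Therefore $2^N\le(CN/k)^{34k}$, which bounds $N/k$ by a constant. ∎

## 6 Discussion

### 6.1 Continuous Densities

Jumps of the density are not the source of the lower bound.

**Corollary 6.1.** *The bounds of Theorem 1.1 also hold for densities on $Q$ that are restrictions of continuous piecewise affine functions on $\mathbb R^2$ with at most $k$ pieces. The pieces must have connected interiors but need not be convex.*

*Proof.* For the lower bound, take $w=1$ and the largest power of two $m\le k/15$. Let $\psi$ interpolate linearly between $(0,0)$, $(\frac14,1)$, $(\frac34,-1)$ and $(1,0)$. Then (1) defines a continuous function on $\mathbb R\times[0,1]$ with at most $4m+1$ pieces. Extending it constantly in $y$ above and below gives at most $3(4m+1)\le k$ pieces. Lemma 3.3 applies, since $\int\psi=0$ and $\int|\psi|=\frac12$.

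For the upper bound, Zanotti (2025, Lemma 4.1) shows that the pieces of such a function can be chosen so that their boundaries consist of at most $3k$ non-crossing segments, rays and lines. Clip these to $Q$. From every endpoint, draw vertical segments upwards and downwards until they meet another edge or the boundary of $Q$. The result is a subdivision into $O(k)$ trapezoids and triangles, so Theorem 5.1 applies. ∎

### 6.2 Labelled Data

An *oblique decision tree* is a decision tree whose inner nodes test affine inequalities. For such trees, noticing that the labels carry any signal takes almost as many examples as fitting the tree.

**Corollary 6.2.** *Let $k\ge24$ and $0<\varepsilon\le1/384$. Let $X$ be uniform on $Q$, with label $Y\in\{-1,1\}$. Consider distinguishing between the following two cases.*

1. *$Y$ is a fair sign independent of $X$.*
2. *Some oblique decision tree with at most $k$ leaves has error at most $\frac12-\varepsilon$.*

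*This requires $\Omega(k/(\varepsilon^2\sqrt{\log k}))$ random examples, and $O(k/\varepsilon^2)$ suffice.*

*Proof.* Take $f$ from (1) with the step profile, $w=1$ and the largest power of two $m\le k/4$. Let $\mathbb E[Y\mid X]=\delta f(X)$. The chords do not cross, so a tree with one leaf per cell can predict the sign of $f$. Its error is $\frac12-\frac\delta2\int|f|\le\frac12-\varepsilon$. The likelihood ratio of one example is $1+\delta Yf(X)$. Hence (2) and the rest of the proof of Lemma 3.3 remain valid.

For the upper bound, the leaves of a tree induce a convex partition of any finite set. By Lemma 5.2, trees with $k$ leaves label $N\ge14k$ points in at most $2^k(CN/k)^{14k}$ ways. Their VC dimension is thus $O(k)$, and $O(k/\varepsilon^2)$ examples estimate all their errors to within $\varepsilon/3$. ∎

### 6.3 Higher Dimensions

The lower bound extends to $[0,1)^d$ for every $d\ge2$, by making the density independent of the last $d-2$ coordinates. For fixed $d$, the resulting prisms split into $O(k)$ simplices.

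A partition into $k$ simplices, or an oblique tree with $k$ leaves, is described by $O(k)$ half-spaces. It can therefore partition $N\ge k$ points in at most $N^{O(k)}$ ways, and the proof of Theorem 5.1 gives the upper bound $O(k\log k/\varepsilon^2)$. For both classes, and in every fixed dimension $d\ge2$, uniformity testing thus has sample complexity $k/\varepsilon^2$ up to powers of $\log k$.

### 6.4 The Remaining Factor

For unrestricted cells, this paper does not decide between $k/\sqrt{\log k}$ and $k$. There is some reason to expect the smaller value. In the related problem of detecting a directed path with elevated mean in an $m\times m$ array of independent standard Gaussians, an elevation of larger order than $1/\sqrt{\log m}$ can be detected. This holds when the starting point is known (Arias-Castro et al., 2008) and when it is not (Chatterjee and Zeitouni, 2018).

Those tests do not transfer directly. Sample counts in crossing strips are dependent, and the cells of a general histogram need not come from a fixed orthogonal family. Whether $O(k/(\varepsilon^2\sqrt{\log k}))$ samples always suffice remains open.
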